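\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[The accuracy of Ess\'een's inequalities]
{The accuracy of Ess\'een's inequalities for the concentration functions of infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q=Q(F,\lambda)$ be the concentration function of a distribution $F$ on the real line, and let $J$ be the mean value of the modulus of its characteristic function over $[0,1/\lambda]$. Ess\'een's inequalities give $J^2\ll Q\ll J$, and in general both exponents are exact. For symmetric infinitely divisible $F$, the quantities $Q$ and $J$ have the same order. We ask what remains of this relation without symmetry. We prove that $Q\gg J^{25/16}$ for every infinitely divisible distribution, and that the exponent cannot be taken smaller than $1.31$. Thus the best exponent, which we do not determine, lies strictly between $1$ and~$2$. Up to an arbitrarily small loss in the exponent, the same lower bound holds for all sufficiently high convolution powers of an arbitrary fixed distribution.
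\end{abstract}

\keywords{concentration functions, Ess\'een's inequalities, infinitely divisible distributions, correlation inequalities, sums of independent random variables}

\subjclass{Primary 60E15; secondary 60E07, 60G50}

\maketitle

\section{Introduction}

Let $F$ be a probability distribution on $\mathbf R$ with characteristic function $\widehat F$. For $\lambda,p>0$ we put
$$
Q(F,\lambda)=\sup_{x\in\mathbf R}F\{[x,x+\lambda]\},\qquad
J_p(F,\lambda)=\lambda\int_0^{1/\lambda}|\widehat F(t)|^p\,dt .
$$
The first quantity is the L\'evy concentration function, and it is usually estimated by means of $J_1(F,\lambda)$. We study how much may be lost in this step when $F$ is infinitely divisible, or is a convolution power, and no symmetry is assumed.

Products and powers of measures are taken in the sense of convolution. We denote by $E_x$ the unit mass at $x$ and by $\overline F$ the reflection of $F$ in the origin, so that $G=F\overline F$ is the symmetrization of $F$. For a finite measure $\nu$, the compound Poisson distribution with L\'evy measure $\nu$ is
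$e(\nu)=e^{-\nu\{\mathbf R\}}\sum_{k\ge0}\nu^k/k!$.
If $D=e(\nu)$ and $s\ge0$, then $D^s=e(s\nu)$. The letter $c$ stands for positive absolute constants, not always the same. The relation $A\ll B$ means $A\le cB$, and $A\asymp B$ means $A\ll B\ll A$. We shall use without comment the elementary inequalities
$$
Q(FU,\lambda)\le Q(F,\lambda),\qquad Q(F,\tau)\le(1+\tau/\lambda)\,Q(F,\lambda),
$$
where $U$ is any distribution, and Jensen's inequality $J_p\ge J_1^p$, $p\ge1$.

We begin with the inequalities of Ess\'een \cite{Esseen} (see also \cite{HT}, \cite{Petrov}).

\begin{proposition}\label{pE}
For every distribution $F$ and every $\lambda>0$,
\begin{equation}\label{E}
J_2(F,\lambda)\ll Q(F,\lambda)\ll J_1(F,\lambda).
\end{equation}
\end{proposition}

In particular,
\begin{equation}\label{E2}
J_1(F,\lambda)^2\ll Q(F,\lambda)\ll J_1(F,\lambda).
\end{equation}
The exponent $2$ cannot be lowered. Indeed, if $F$ is uniform on $\{2,4,\dots,2^N\}$ and $\lambda=1/\pi$, then $Q=J_2=1/N$ and $J_4\le2/N^2$. H\"older's inequality gives $J_1\ge(2N)^{-1/2}$, so that
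\begin{equation}\label{flat}
Q\asymp J_2\asymp J_1^2 .
\end{equation}
The gap disappears for non-negative characteristic functions (see \cite{AZ}, Lemma~1.5 of Chapter~II).

\begin{proposition}\label{pAZ}
If $\widehat F(t)\ge0$ for all $t$, then $Q(F,\lambda)\asymp J_1(F,\lambda)$ for all $\lambda>0$.
\end{proposition}

Eliseeva and Zaitsev \cite{EZ} based their refinements of the bounds of Friedland and Sodin and of Rudelson and Vershynin in the Littlewood--Offord problem on this fact. They applied it to symmetric infinitely divisible distributions with characteristic functions of the form
\begin{equation}\label{H}
\exp\Big(-\gamma\sum_{k=1}^n\big(1-\cos(a_kt)\big)\Big).
\end{equation}
The same argument was later used in \cite{GEZ} and \cite{GZ}. Now \eqref{H} is the modulus of the characteristic function of $\sum a_k\xi_k$, where the $\xi_k$ are independent Poisson variables with mean $\gamma$. This sum is infinitely divisible, but it is not symmetric. Is it as concentrated as its symmetric counterpart \eqref{H}? More generally, does Proposition~\ref{pAZ} hold for all infinitely divisible distributions? If it does not, can they exhibit the full quadratic gap allowed by \eqref{E2}?

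The exponential distribution shows that a logarithmic factor may be lost: for it $Q\asymp\lambda$ and $J_1\asymp\lambda\log(1/\lambda)$ as $\lambda\to0$. Under scaling conditions on the characteristic exponent, the order of the maximum of the density of a non-symmetric L\'evy process is known (see Grzywny and Szczypkowski \cite{GS}). For the whole class of infinitely divisible distributions we know of no earlier comparison of $Q$ with $J_1$ better than \eqref{E2}. It turns out that the loss can be a power of $J_1$, but that it is never quadratic.

Our first main result is the following.

\begin{theorem}\label{t1}
For every infinitely divisible distribution $D$ and every $\lambda>0$,
\begin{equation}\label{main}
Q(D,\lambda)\gg J_1(D,\lambda)^{25/16}.
\end{equation}
\end{theorem}

This cannot be obtained by comparing $J_2$ with $J_1$, since the inequality $J_2\ge J_1^2$ remains sharp for infinitely divisible distributions. For example, if $D=e\big(mN^{-1}\sum_{j=1}^NE_{2^j}\big)$, then $J_p(D,1/\pi)\to e^{-pm}$ as $N\to\infty$. The next theorem shows that whenever the two sides of \eqref{E} are this far apart, the upper one has the correct order.

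\begin{theorem}\label{t2}
For every infinitely divisible distribution $D$ and every $\lambda>0$,
$$
Q(D,\lambda)\gg J_1(D,\lambda)\,\Big(\frac{J_1(D,\lambda)^2}{J_2(D,\lambda)}\Big)^{2}.
$$
In particular, if $J_2(D,\lambda)\ll J_1(D,\lambda)^2$, then $Q(D,\lambda)\asymp J_1(D,\lambda)$.
\end{theorem}

This should be contrasted with \eqref{flat}, where it is the lower bound that has the correct order.

We give two consequences of Theorem~\ref{t1} for sums which need not be infinitely divisible.

\begin{corollary}\label{c1}
Let $0<p<1/2$, and let $X_1,\dots,X_n$ be independent random variables, each having an atom of mass at least $1-p$. Let $a=(a_1,\dots,a_n)\in\mathbf R^n$, and let $F_a$ be the distribution of $\sum_{k=1}^na_kX_k$. Then, for all $\lambda>0$,
$$
Q(F_a,\lambda)\gg J_1(F_a,\lambda)^{\theta},\qquad\text{where}\quad\theta=\frac{25}{16\,(1-2p)^2}.
$$
\end{corollary}

Here $\theta<2$ if $p\le1/18$. The bound is uniform in the weights and in the number of summands.

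\begin{corollary}\label{c2}
Let $F$ be an arbitrary distribution and let $\lambda,\varepsilon>0$. Then, for all $n\ge n_0(F,\lambda,\varepsilon)$,
$$
Q(F^n,\lambda)\ge J_1(F^n,\lambda)^{25/16+\varepsilon}.
$$
\end{corollary}

By Proposition~\ref{pAZ}, $J_1(F^{2n},\lambda)\asymp Q(G^n,\lambda)$. Hence Corollary~\ref{c2} compares an arbitrary random walk with its symmetrization. For each fixed $F$, $\lambda$, $\varepsilon$ and all sufficiently large $n$,
$$
Q(G^n,\lambda)^{25/16+\varepsilon}\le Q(F^{2n},\lambda)\ll Q(G^n,\lambda).
$$

We turn to results in the opposite direction.

\begin{theorem}\label{t3}
Let $\lambda=1/\pi$. There exist a compound Poisson distribution $F$ on the non-negative integers and integers $n_j\to\infty$ such that $J_1(F^{n_j},\lambda)\to0$,
$$
Q(F^{n_j},\lambda)\le J_1(F^{n_j},\lambda)^{1.31}\qquad\text{and}\qquad
\frac{Q(F^{n_j},\lambda)}{J_{3/2}(F^{n_j},\lambda)}\to0 .
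$$
\end{theorem}

Thus the infimum $\theta_*$ of the exponents admissible in \eqref{main} satisfies
$$
1.31\le\theta_*\le1.5625,
$$
and the same bounds hold for the best exponent in Corollary~\ref{c2}. We do not know the value of $\theta_*$. Theorem~\ref{t3} also shows that $J_2$ cannot be replaced by $J_{3/2}$ in \eqref{E}, even for infinitely divisible distributions. We do not know whether, for such distributions, it can be replaced by $J_p$ with some $p<2$.

If $F$ is non-degenerate and has finite variance, then $Q(F^n,\lambda)$ and $J_1(F^n,\lambda)$ are both of order $n^{-1/2}$, with constants depending on $F$ and $\lambda$. Moments of order less than two do not suffice for the two quantities to have the same order.

\begin{theorem}\label{t4}
Let $\lambda=1/\pi$. There exists a compound Poisson distribution $F$ on the non-negative integers, with finite moments of all orders $\delta\in(0,2)$, such that
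$$
\liminf_{n\to\infty}\frac{Q(F^n,\lambda)}{J_1(F^n,\lambda)}=0 .
$$
\end{theorem}

The proofs of Theorems~\ref{t1} and~\ref{t2} use a property of symmetric infinitely divisible distributions that goes beyond the positivity of their characteristic functions. This property, Lemma~\ref{l1} below, is not new. It was proved by Regev and Stephens-Davidowitz \cite{RS} for Gaussian sums over lattices, and Price \cite{Price} transferred it to heat kernels on finite Abelian groups. We include a short proof by Ginibre's method of duplicate variables \cite{Ginibre}. The main steps are Lemmas~\ref{l2} and~\ref{l3}, which we deduce from it and have not found in the literature. The use of a free parameter in the proof of Lemma~\ref{l3} is modelled on the proof of Stam's inequality for the Fisher information (see \cite{Blachman}).

\section{Proofs}

Let $\mathcal S$ be the class of densities $f$ with characteristic functions
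$$
\widehat f(t)=\exp\Big(-\frac{vt^2}2-\int(1-\cos tz)\,\mu\{dz\}\Big),
$$
where $v>0$ and $\mu$ is a finite measure, possibly zero. This class is closed under convolution. Each $f\in\mathcal S$ is positive, even, continuous, and vanishes at infinity. By the inversion formula, $f(x)<f(0)$ for $x\ne0$. We put
$$
r_f(x)=\frac{f(x)}{f(0)}\qquad\text{and, for $x\ne0$,}\qquad
\omega_f(x)=\frac{r_f(x)}{1-r_f(x)} .
$$

\begin{lemma}\label{l1}
If $f\in\mathcal S$, then, for all $x,y\in\mathbf R$,
\begin{equation}\label{RS}
f(y+x)\,f(y-x)\ge r_f(x)^2f(y)^2 .
\end{equation}
\end{lemma}

\emph{Proof.} The kernel
\begin{align*}
K(u,w)&=\widehat f(u+w)\,\widehat f(u-w)\\
&=e^{-2\mu\{\mathbf R\}}\,e^{-vu^2}e^{-vw^2}\exp\Big(2\int\cos uz\,\cos wz\,\mu\{dz\}\Big)
\end{align*}
is even in each variable. Expanding the last exponential, we see that $K$ is a mixture, with non-negative weights, of kernels $\phi(u)\phi(w)$ with real integrable $\phi$. Therefore the kernel
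$$
B(\xi,\eta)=\frac1{2\pi^2}\iint K(u,w)\cos u\xi\,\cos w\eta\,du\,dw
$$
is non-negative definite, and $B(\xi,\eta)^2\le B(\xi,\xi)B(\eta,\eta)$. The inversion formula and the substitution $s=u+w$, $t=u-w$ give
$$
f(y)f(x)=\frac1{4\pi^2}\iint\widehat f(s)\widehat f(t)\,e^{isy+itx}\,ds\,dt=B(y+x,y-x).
$$
In particular, $B(\xi,\xi)=f(\xi)f(0)$. Hence $f(y)^2f(x)^2\le f(y+x)f(y-x)f(0)^2$. $\square$
\medskip

The next lemma limits how much the maximum of such a density can be lowered by a convolution which is not assumed to be symmetric.

\begin{lemma}\label{l2}
If $f\in\mathcal S$ and $\nu$ is a finite measure, then
$$
\max_y\,\big(f*e(\nu)\big)(y)\ge f(0)\exp\Big(-\int\big(1-r_f(x)^2\big)\,\nu\{dx\}\Big).
$$
\end{lemma}

\emph{Proof.} Let $U$ be any distribution and let $g=f*U$. By the Cauchy--Schwarz inequality and \eqref{RS},
$$
g(y+x)\,g(y-x)\ge\Big(\int\sqrt{f(y-z+x)f(y-z-x)}\;U\{dz\}\Big)^2\ge r_f(x)^2g(y)^2 .
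$$
Let $y_0$ be a point where $g$ attains its maximum. Since $g(y_0+x)\le g(y_0)$, we obtain $g(y_0-x)\ge r_f(x)^2g(y_0)$ for all $x$. Consequently, for any distribution $W$,
$$
\max\,(g*W)\ge\int g(y_0-x)\,W\{dx\}\ge\max g\cdot\int r_f^2\,dW .
$$
We apply this $N$ times with $W=e(\nu/N)\ge e^{-\nu\{\mathbf R\}/N}(E_0+\nu/N)$ and get
$$
\max\,\big(f*e(\nu)\big)\ge f(0)\,e^{-\nu\{\mathbf R\}}\Big(1+\frac1N\int r_f^2\,d\nu\Big)^N .
$$
It remains to let $N\to\infty$. $\square$
\medskip

\begin{lemma}\label{l3}
If $f,g\in\mathcal S$ and $x\ne0$, then
$$
\omega_{f*g}(x)\ge\omega_f(x)+\omega_g(x).
$$
\end{lemma}

\emph{Proof.} Fix $x$, and write $f_+(y)=f(y+x)$, $g_+(y)=g(y+x)$, $h=f*g$. Since $f$ and $g$ are even, $h(0)=\int fg\,dy$ and
\begin{equation}\label{dir}
h(0)\big(1-r_h(x)\big)=\frac12\int(f-f_+)(g-g_+)\,dy .
\end{equation}
Introduce the bounded functions
$$
u=\frac{f-f_+}{f+f_+},\qquad w=\frac{g-g_+}{g+g_+},\qquad k=\beta^2u+(1-\beta)^2w,
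$$
where $\beta\in[0,1]$ will be chosen later. With $R=(f+f_+)(g+g_+)$, we have
$$
(f-f_+)(g-g_+)=uwR,\qquad 2\,(fg-f_+g_+)=(u+w)R .
$$
Moreover, $k(u+w)-uw=\big(\beta u-(1-\beta)w\big)^2\ge0$. Hence \eqref{dir} yields
\begin{equation}\label{parts}
\begin{split}
h(0)\big(1-r_h(x)\big)&\le\int k\,(fg-f_+g_+)\,dy\\
&=\int\big(k(y)-k(y-x)\big)f(y)g(y)\,dy .
\end{split}
\end{equation}

Put $A=f(y+x)/f(y)$, $A'=f(y-x)/f(y)$ and $s=\sqrt{AA'}$. Then $s\ge r_f(x)$ by Lemma~\ref{l1}, and
$$
u(y)-u(y-x)=\frac{1-A}{1+A}+\frac{1-A'}{1+A'}=\frac{2\,(1-s^2)}{1+A+A'+s^2}.
$$
The last fraction is non-positive if $s\ge1$. If $s<1$, it does not exceed $2(1-s)/(1+s)$, because $A+A'\ge2s$. In both cases
$$
u(y)-u(y-x)\le2\,\frac{1-r_f(x)}{1+r_f(x)}=\frac1{\omega_f(x)+1/2}.
$$
The analogous bound holds for $w$. Substituting these bounds into \eqref{parts}, we find
$$
\frac1{1+\omega_h(x)}=1-r_h(x)\le\frac{\beta^2}{\omega_f(x)+1/2}+\frac{(1-\beta)^2}{\omega_g(x)+1/2}.
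$$
The minimum of the right-hand side over $\beta$ is $\big(1+\omega_f(x)+\omega_g(x)\big)^{-1}$. $\square$
\bigskip

\emph{Proof of Theorem\/ $\ref{t1}$.} By a change of scale we may take $\lambda=1$. Every infinitely divisible $D$ is a weak limit of compound Poisson distributions $D_m$. For these, $J_p(D_m,1)\to J_p(D,1)>0$ and $Q(D_m,1)\le Q(D,2)+o(1)$. So, both here and in Theorem~\ref{t2}, we may assume that $D=e(\nu)$ with $\nu\{0\}=0$. Then
$$
|\widehat D(t)|=e^{-\psi(t)},\qquad \psi(t)=\int(1-\cos tx)\,\nu\{dx\}.
$$

For $s\ge0$ and $v\in\{1,2,3\}$, let $f_{s,v}\in\mathcal S$ be the density with characteristic function $\exp(-s\psi(t)-vt^2/2)$. Let $r_{s,v}$ and $\omega_{s,v}$ be the corresponding functions $r_f$ and $\omega_f$. The density $f_{0,v}$ is Gaussian. Splitting the line into unit intervals, we see that, for any distribution $U$,
\begin{equation}\label{sm}
\max\,(f_{0,v}*U)\ll Q(U,1).
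\end{equation}
It follows that
\begin{equation}\label{fJ}
f_{s,v}(0)\asymp J_s(D,1),\qquad s>0 .
\end{equation}
Indeed, the lower bound for $f_{s,v}(0)$ is clear from the inversion formula. The upper bound follows from \eqref{sm} and \eqref{E}, applied to the distribution with characteristic function $e^{-s\psi}$.

Differentiating the inversion formula with respect to $s$, we obtain
\begin{equation}\label{der}
-\frac{\partial}{\partial s}\log f_{s,v}(0)=\int\big(1-r_{s,v}(x)\big)\,\nu\{dx\}.
\end{equation}

From now on we write $r=r_{1,2}$ and $\omega=\omega_{1,2}$. Since $f_{1,2}=f_{s,1}*f_{1-s,1}$ for $0\le s\le1$, Lemma~\ref{l3} gives $\omega_{s,1}+\omega_{1-s,1}\le\omega$. Therefore, at every point $x\ne0$,
\begin{equation}\label{mean}
\int_0^1\omega_{s,1}\,ds\le\frac\omega2 .
\end{equation}
By Jensen's inequality,
$$
\int_0^1(1-r_{s,1})\,ds=\int_0^1\frac{ds}{1+\omega_{s,1}}\ge\frac1{1+\omega/2}=\frac{2\,(1-r)}{2-r}\ge\frac89\,(1-r^2),
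$$
where the last step uses $(1+r)(2-r)\le9/4$. We integrate with respect to $\nu$ and apply \eqref{der}. This gives
\begin{equation}\label{key}
\frac12\int(1-r^2)\,d\nu\le\frac9{16}\,\log\frac{f_{0,1}(0)}{f_{1,1}(0)} .
\end{equation}

The distribution $D^{1/2}\,\overline D^{\,1/2}$ has characteristic function $e^{-\psi}$. Hence
$$
f_{0,2}*\big(D\,\overline D^{\,1/2}\big)=f_{1,2}*e(\nu/2).
$$
Using in turn \eqref{sm}, Lemma~\ref{l2}, \eqref{key} and \eqref{fJ}, we conclude that
\begin{align*}
Q(D,1)&\ge Q\big(D\,\overline D^{\,1/2},1\big)\gg\max\,\big(f_{1,2}*e(\nu/2)\big)\\
&\ge f_{1,2}(0)\exp\Big(-\frac12\int(1-r^2)\,d\nu\Big)\\
&\ge f_{1,2}(0)\Big(\frac{f_{1,1}(0)}{f_{0,1}(0)}\Big)^{9/16}\gg J_1(D,1)^{25/16}.\qquad\square
\end{align*}
\medskip

\emph{Proof of Theorem\/ $\ref{t2}$.} We keep the notation of the preceding proof. Let $\nu_1$ be the restriction of $\nu$ to $\{x:r(x)\ge1/2\}$, and let $\nu_2=\nu-\nu_1$. Put $D_i=e(\nu_i)$ and $|\widehat D_i|=e^{-\psi_i}$, $i=1,2$. The distribution $D_2$ has an atom of mass at least $e^{-\nu_2\{\mathbf R\}}$ at zero. Hence, by \eqref{sm},
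$$
Q(D,1)\ge e^{-\nu_2\{\mathbf R\}}\,Q(D_1\overline D_1,1)\gg e^{-\nu_2\{\mathbf R\}}\int e^{-2\psi_1(t)-t^2}\,dt .
$$
The probability density $e^{-\psi(t)-t^2}/(2\pi f_{1,2}(0))$ has characteristic function $r$. Writing $-2\psi_1=-\psi+(\psi_2-\psi_1)$ and applying Jensen's inequality with respect to this density, we get
$$
\int e^{-2\psi_1(t)-t^2}\,dt\ge2\pi f_{1,2}(0)\exp\Big(\int(1-r)\,d\nu_2-\int(1-r)\,d\nu_1\Big).
$$
Together with \eqref{fJ}, the last two inequalities show that
\begin{equation}\label{drop}
Q(D,1)\gg J_1(D,1)\exp\Big(-\int\min\{r,1-r\}\,d\nu\Big).
\end{equation}

Since $f_{1+s,3}=f_{1,2}*f_{s,1}$, Lemma~\ref{l3} gives $\omega_{1+s,3}\ge\omega+\omega_{s,1}$. Therefore
$$
r_{1+s,3}-r_{s,1}\ge\frac\omega{(1+\omega_{s,1})(1+\omega+\omega_{s,1})}.
$$
The right-hand side is a convex decreasing function of $\omega_{s,1}$. By \eqref{mean} and Jensen's inequality,
$$
\int_0^1(r_{1+s,3}-r_{s,1})\,ds\ge\frac{4\omega}{(2+\omega)(2+3\omega)}=\frac{4r(1-r)}{4-r^2}\ge\frac12\min\{r,1-r\}.
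$$
Integrating with respect to $\nu$ and using \eqref{der} and \eqref{fJ}, we obtain
$$
\exp\Big(\frac12\int\min\{r,1-r\}\,d\nu\Big)\le\frac{f_{0,1}(0)}{f_{1,1}(0)}\cdot\frac{f_{2,3}(0)}{f_{1,3}(0)}\ll\frac{J_2(D,1)}{J_1(D,1)^2}.
$$
It remains to substitute this bound into \eqref{drop}. $\square$
\bigskip

\emph{Proof of Corollary\/ $\ref{c1}$.} Put $u=p/(1-p)<1$. After a shift, the distribution $F_k$ of $a_kX_k$ has characteristic function $(1+uz_k)/(1+u)$, where $z_k=z_k(t)$ is a characteristic function. We use the classical factorization of the geometric distribution. The compound geometric distribution $D_k$, defined by
$$
\widehat D_k=\frac{1-u}{1-uz_k}=\widehat F_k\cdot\frac{1-u^2}{1-u^2z_k^2},
$$
is infinitely divisible, and the last fraction is a characteristic function. Hence $D=\prod_kD_k$ is infinitely divisible and $Q(F_a,\lambda)\ge Q(D,\lambda)$.

With $y_k=2u(1-\operatorname{Re}z_k)$, we have
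$$
|1-uz_k|^2\le(1-u)^2+y_k,\qquad|1+uz_k|^2\le(1+u)^2-y_k .
$$
Thus $|\widehat D_k|^2\ge e^{-y_k/(1-u)^2}$ and $|\widehat F_k|^2\le e^{-y_k/(1+u)^2}$. It follows that $|\widehat D|\ge|\widehat F_a|^\kappa$, where $\kappa=(1+u)^2/(1-u)^2=(1-2p)^{-2}$. Consequently, $J_1(D,\lambda)\ge J_1(F_a,\lambda)^\kappa$, and we apply Theorem~\ref{t1} to $D$. $\square$
\bigskip

\emph{Proof of Corollary\/ $\ref{c2}$.} We may assume that $F$ is non-degenerate. Let $X$ have distribution $F$. If $\mathbf EX^2<\infty$, we shift $F$ so that $\mathbf EX=0$. Put $D=e(F)$ and $\psi=1-\operatorname{Re}\widehat F$. We claim that
\begin{equation}\label{im}
\big(\operatorname{Im}\widehat F(t)\big)^2=o(\psi(t)),\qquad t\to0 .
\end{equation}
If $\mathbf EX^2<\infty$, this follows from Taylor's formula. Otherwise $t^2=o(\psi(t))$ by Fatou's lemma, and \eqref{im} follows since, for every $A>0$,
\begin{align*}
(\mathbf E\sin tX)^2&\le2t^2A^2+2\,\mathbf P(|X|>A)\,\mathbf E\sin^2tX\\
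&\le2t^2A^2+4\,\mathbf P(|X|>A)\,\psi(t).
\end{align*}

By \eqref{im}, $|\widehat F|^2=1-(2+o(1))\psi$ as $t\to0$. Fix $\delta\in(0,1/4)$, and choose $\tau\ge\lambda$ such that $|\widehat F(t)|\le e^{-(1-\delta)\psi(t)}$ for $|t|\le1/\tau$. Let $m$ be the integer part of $n/2$. For large $n$, Proposition~\ref{pAZ} gives
\begin{align*}
J_1(F^n,\lambda)&\le J_1(G^m,\lambda)\ll Q(G^m,\tau)\ll J_1(G^m,\tau)\\
&\le J_1\big(D^{(1-2\delta)n},\tau\big)\le J_1\big(D^{(1+\delta)n},\tau\big)^{(1-2\delta)/(1+\delta)}.
\end{align*}
The distribution $D^{(1+\delta)n}$ is a Poisson mixture of the powers $F^k$, in which the powers with $k<n$ have total weight at most $e^{-c\delta^2n}$. Hence, by Theorem~\ref{t1},
$$
J_1(F^n,\lambda)^{\frac{25}{16}\cdot\frac{1+\delta}{1-2\delta}}\ll Q\big(D^{(1+\delta)n},\tau\big)\le(1+\tau/\lambda)\,Q(F^n,\lambda)+e^{-c\delta^2n}.
$$
The last term is negligible compared with the left-hand side, since $J_1(F^n,\lambda)^{1/n}\to1$. Finally, $J_1(F^n,\lambda)\to0$, so factors not depending on $n$ can be absorbed by an arbitrarily small increase of the exponent. It remains to take $\delta$ small enough. $\square$
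\bigskip

\emph{Proof of Theorem\/ $\ref{t3}$.} In this proof and the next, all distributions are compound Poisson distributions on the integers, and we omit the argument $\lambda=1/\pi$. For $D=e(\nu)$, the quantity $Q(D)$ is the largest atom of $D$, and $J_p(D)$ is the mass at zero of $e\big(p(\nu+\overline\nu)/2\big)$. In particular, neither changes when the random variable is multiplied by a positive integer, and
\begin{equation}\label{sup}
J_p(D_1D_2)\ge J_p(D_1)\,J_p(D_2),\qquad J_p(e(\nu))\ge e^{-p\,\nu\{\mathbf R\}}.
\end{equation}
If $D$ has finite variance $\sigma^2=\int x^2\,\nu\{dx\}$, then $|\widehat D(t)|\ge e^{-\sigma^2t^2/2}$, whence
\begin{equation}\label{var}
J_p(D^n)\gg(1+\sigma\sqrt n)^{-1},\qquad 0<p\le2 .
\end{equation}

Let $Y,Y_1,Y_2,\dots$ be independent random variables with distribution $U=e(E_2+E_3)$. Then $\mathbf P(Y=k)=e^{-2}d_k$, where $\sum d_kz^k=\exp(z^2+z^3)$. The numbers $d_0,\dots,d_4$ are $1,0,1,1,1/2$, and $kd_k=2d_{k-2}+3d_{k-3}$ for $k\ge3$. By induction $d_k\le1$ for all $k$, so that $Q(U)=e^{-2}$.

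On the other hand, $e^{p\cos t}=\sum_{k\in\mathbf Z}I_{|k|}(p)\,e^{ikt}$, where
$$
I_k(p)=\sum_{l\ge0}\frac{(p/2)^{2l+k}}{l!\,(l+k)!}
$$
are the modified Bessel functions. Therefore
\begin{align*}
e^{2p}J_p(U)&=\frac1{2\pi}\int_{-\pi}^\pi e^{p\cos2t+p\cos3t}\,dt\ge I_0(p)^2+2I_2(p)I_3(p)\\
&\ge\Big(1+\frac{p^2}4+\frac{p^4}{64}\Big)^2+\frac{p^5}{192}.
\end{align*}
Thus $J_p(U)\ge b_p$ for $p\in\{1,3/2\}$, where $b_1=1.607\,e^{-2}$ and $b_{3/2}=2.73\,e^{-3}$. We have $b_{3/2}>e^{-2}$. Since $\log1.607>0.474$ and $1.31\cdot1.526<2$, we also have $b_1^{1.31}>e^{-2}$. Fix an integer $L\ge2$ so large that
\begin{equation}\label{q}
q=e^{-2}+\mathbf P(Y\ge L)<\min\big\{b_1^{1.31},\,b_{3/2}\big\}.
\end{equation}

Let $U_m$ be the distribution of $\sum_{i=1}^mL^{i-1}Y_i$. It is a compound Poisson distribution whose L\'evy measure has mass $2m$. The variable $Y$ falls into any residue class modulo $L$ with probability at most $q$. The value of the sum, together with $Y_1,\dots,Y_{i-1}$, determines the residue of $Y_i$. Using also \eqref{sup}, we obtain
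\begin{equation}\label{Um}
Q(U_m)\le q^m,\qquad J_p(U_m)\ge b_p^m,\quad p\in\{1,3/2\}.
\end{equation}

We now choose integers $m_j\ge2$ successively and put $n_j=m_j^2$. The distribution $A_j=\prod_{l<j}U_{m_l}^{1/n_l}$ (with $A_1=E_0$) has a finite variance $\sigma_j^2$. Take $m_j$ so large that $1+\sigma_jm_j\le e^{m_j/j}$ and, if $j>1$, also $m_j\ge2n_{j-1}$. Then $\sum_{l>j}2m_l/n_l\le2/n_j$, and
$$
F=\prod_{j=1}^\infty U_{m_j}^{1/n_j}
$$
is a compound Poisson distribution. We have $F^{n_j}=A_j^{n_j}U_{m_j}B_j$, where the L\'evy measure of $B_j$ has mass at most $2$. By \eqref{sup}, \eqref{var} and \eqref{Um},
$$
Q(F^{n_j})\le q^{m_j},\qquad J_p(F^{n_j})\gg\big(e^{-1/j}\,b_p\big)^{m_j},\quad p\in\{1,3/2\}.
$$
Moreover, $J_1(F^n)\to0$, because $F$ is non-degenerate. In view of \eqref{q}, the theorem follows after discarding finitely many $n_j$. $\square$
\bigskip

\emph{Proof of Theorem\/ $\ref{t4}$.} We use $L$, $q$, $b_1$ and $Y_i$ from the preceding proof. Note that $q<b_1$ by \eqref{q}. Put $A_1=e(E_1)$ and $n_0=1$. Suppose that $A_j$ is already defined, has finite variance $\sigma^2\ge1$, and has L\'evy measure at least $E_1$. Then there is $t_0\in(0,\pi)$ such that
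$$
|\widehat A_j(t)|\le
\begin{cases}
e^{-\sigma^2t^2/4},&|t|\le t_0,\\
e^{-(1-\cos t_0)},&t_0\le|t|\le\pi .
\end{cases}
$$
For a positive integer $n$, let $g$ be the least integer with $g\ge\sigma\sqrt n$, so that $g\le2\sigma\sqrt n$. By Fourier inversion modulo $g$, the mass which $A_j^n$ assigns to any residue class modulo $g$ is at most
\begin{equation}\label{res}
\frac1g\sum_{|k|\le g/2}\Big|\widehat A_j\Big(\frac{2\pi k}g\Big)\Big|^n\le\frac1g\sum_{k\in\mathbf Z}e^{-\pi^2k^2/4}+2e^{-n(1-\cos t_0)}\le\frac2g,
\end{equation}
provided that $n$ is large enough. Choose $n=n_j\ge2^{j+1}j\,n_{j-1}$ so large that \eqref{res} holds and
\begin{equation}\label{mom}
\frac{2j}{n}\,\big(3L^jg\big)^{2-1/j}\le2^{-j}.
\end{equation}
Denote the corresponding $g$ by $g_j$. Let $V_j$ be the distribution of $g_j\sum_{i=1}^jL^{i-1}Y_i$, and put $A_{j+1}=A_jV_j^{1/n_j}$.

The distribution $F=A_1\prod_{j\ge1}V_j^{1/n_j}$ is compound Poisson. By \eqref{mom}, its L\'evy measure, and hence $F$ itself, has finite moments of all orders $\delta\in(0,2)$. We have $F^{n_j}=A_j^{n_j}V_jB_j$, where the L\'evy measure of $B_j$ has mass at most $1$. The distribution $V_j$ is concentrated on $g_j\mathbf Z$, and its atoms do not exceed $q^j$. So \eqref{res} gives $Q(F^{n_j})\le2q^j/g_j$. On the other hand, \eqref{sup}, \eqref{var} and \eqref{Um} give $J_1(F^{n_j})\gg b_1^j/g_j$. Therefore $Q(F^{n_j})/J_1(F^{n_j})\ll(q/b_1)^j\to0$. $\square$

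\end{document}
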